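# A Short Proof for Virtual Machine Allocation with Lifetime Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifetime predictions can help a cloud allocator pack virtual machines (VMs), even when the predictions are noisy. Barbalho et al. (2023) analyzed an algorithm that groups VMs by predicted lifetime and runs First-Fit in each group. They assume that each lifetime is at most $\alpha$ times its prediction, that each prediction is at most $\beta$ times the expected lifetime, and that any two lifetimes are within a factor $\mu$. They proved that the expected cost is $O(\alpha\beta\log(\alpha\beta\mu))$ times the expected optimum. In this paper, we give a short, self-contained proof of their theorem, based on one inequality about two machines. The proof gives the smaller factor $6\alpha\beta+\log_2(\alpha\beta\mu)+2$ and does not need the lifetimes to be independent. For $\mu\ge\alpha\beta$, this factor is tight for the algorithm up to a constant.

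## 1 Introduction

A cloud provider must place each VM on a physical machine as soon as it is requested. The machine stays busy until its last VM leaves, so one long-lived VM can keep a nearly empty machine running. Predicted lifetimes offer a way to avoid this waste, provided that the allocator tolerates errors in the predictions.

Algorithmically, this is a *dynamic bin packing* problem whose objective is total machine time. Barbalho et al. (2023) studied it with random lifetimes and one-dimensional sizes. They assume that a lifetime never exceeds $\alpha$ times its prediction, and that a prediction never exceeds $\beta$ times the expected lifetime. Their main theorem bounds the expected cost of First-Fit, run separately on classes of similar predictions, by $O(\alpha\beta\log(\alpha\beta\mu))$ times the expected optimum. Here $\mu$ bounds the ratio of any two lifetimes.

Their proof has several stages. It cuts time into a separate grid for each class, distinguishes big VMs from small ones, and sums over overlapping grid cells. This produces a "predicted span", which is compared with the true span through a minimal cover by intervals.

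In this paper, we replace these stages with one observation. Let each VM count toward its machine for $3\alpha$ times its predicted lifetime, even after it has left. Then **any two busy machines of the same class together count more than one unit of size**. So all but one busy machine in each class are more than half full in this sense, and integrating over time proves the theorem.

The argument combines the textbook analysis of static First-Fit (§2.1) with the idea of counting departed VMs, which appears in earlier work. We state the guarantee in §3 and compare our proof with the shortest earlier arguments in §4. The complete proof is in Appendix A.1 and uses no external result.

## 2 Background and motivation

### 2.1 First-Fit without departures

In static bin packing, any two bins used by First-Fit hold more than one unit together, because an item in the newer bin did not fit in the older one. Hence at most one bin is half full or less (see, e.g., Vazirani, 2001, Chapter 9).

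### 2.2 Departures matter

This property fails when items leave, as a standard example shows (cf. Li et al., 2014, and Example 1 of Barbalho et al., 2023).

**Example 1.** *Let $k\ge1$ be an integer and let $D\ge1$. At time $0$, $k^2$ VMs of size $1/k$ arrive in sequence. Every $k$-th VM has lifetime $D$, and the others have lifetime $1$. First-Fit fills $k$ machines and pays $kD$, although each machine holds a single VM between times $1$ and $D$. Placing the $k$ VMs of lifetime $D$ together costs only $D+k-1$.*

The machines in this example are nearly empty late in the schedule, but they were full earlier. Counting VMs for a while after they leave restores the static argument.

### 2.3 True lifetimes vary within a class

One might try to apply a known competitive ratio for First-Fit to each class. These ratios, however, are linear in the ratio of true lifetimes, which can be large within a class. For instance, let each lifetime be $1$ or $\mu$ with equal probability, and let every prediction be $\mu/2$. Then $\alpha=2$ and $\beta=1$ suffice, yet all VMs lie in one class. We therefore charge the cost to *predicted* lifetimes, and pass to true lifetimes only when taking expectations.

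## 3 The algorithm and its guarantee

**Model.** An instance consists of VMs $1,\dots,n$, presented in order of arrival. VM $j$ has a fixed arrival time $a_j$, size $s_j\in[0,1]$ and prediction $\hat\ell_j>0$. Its true lifetime $L_j>0$ is random, and it runs during $[a_j,a_j+L_j)$. On arrival, it is assigned irrevocably to a machine. The VMs running on a machine must have total size at most $1$.

A machine is *active* from its first assignment until it becomes empty, and reusing an empty machine counts as opening a new one. The cost of an assignment is
$$\mathrm{cost}=\int[\text{number of machines active at time }t]\,dt .$$
We write OPT for the minimum cost of an offline assignment that knows the realized lifetimes.

**Algorithm.** VM $j$ has *class* $i\in\mathbb Z$ if $\hat\ell_j\in[2^{i-1},2^i)$. Each machine serves only one class.

> **Algorithm 1** (Barbalho et al., 2023). Assign each arriving VM to the earliest-opened active machine of its class in which it fits. If there is none, open a new machine of that class.

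The predictions are required to satisfy the same condition as in the original theorem.

**Assumption 1.** *For constants $\alpha,\beta\ge1$, every VM $j$ satisfies:*

1. *$L_j\le\alpha\hat\ell_j$ with probability 1;*
2. *$\hat\ell_j\le\beta\,\mathbb E L_j$.*

Let $\mu\ge1$ be a constant such that, with probability 1, $L_j\le\mu L_{j'}$ for all $j,j'$.

**Theorem 1.** *Under Assumption 1, and for any joint distribution of the lifetimes, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{cost}\ \le\ \bigl(6\alpha\beta+\log_2(\alpha\beta\mu)+2\bigr)\cdot\mathbb E\,\mathrm{OPT}.$$

We remark that this factor is at most $9\alpha\beta\max\{1,\log_2(\alpha\beta\mu)\}$. Theorem 1 thus implies the $O(\alpha\beta\log(\alpha\beta\mu))$ guarantee of Barbalho et al. in full. (As usual, the logarithm in that guarantee is read as at least $1$.) Our factor is also $O(\alpha\beta+\log\mu)$, so the losses from prediction error and from the range of lifetimes add rather than multiply.

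Appendix A proves Theorem 1 and shows that it is tight up to a constant when $\mu\ge\alpha\beta$.

## 4 Related Work

**Dynamic bin packing.** Li et al. (2014) introduced the total-time objective. Without lifetime information, First-Fit is $(\mu+3)$-competitive (Ren et al., 2017). Murhekar et al. (2023) extend this analysis to vector sizes, decomposing each machine's active period by means of a minimal cover. With exact lifetimes, Ren & Tang (2016) classify items by duration, and Azar & Vainstein (2019) obtain the optimal ratio $\Theta(\sqrt{\log\mu})$. Liu & Tang (2022; 2024) design algorithms for predictions with worst-case multiplicative error. That error measure bounds each true lifetime from both sides, whereas Assumption 1 bounds it from below only in expectation.

**Counting departed items.** Lemma 1 of Barbalho et al. already bounds the number of machines by the size of recent arrivals, one grid cell at a time. The shortest related arguments that we know of work at a single time $t$, and do not involve predictions.

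Li et al. (2024, Theorem 4.2) treat vector sizes and a family of algorithms that includes First-Fit. They split the active machines into old and newly opened ones, order each group, and select an item for every machine. They then sum overflow inequalities along the resulting chain, using two look-back windows. Lee & Tang (2026) analyze two lifetime-aware algorithms by sorting the active machines according to a triggering item. They charge consecutive machines to the original items and to duplicates with extended durations.

We owe to this line of work the ideas of fixing a time, counting departed items, and integrating. The bound in Theorem 1 can also be derived by applying inequality (2) of Li et al. (2024) to each class and then taking expectations as we do. Our contribution is the simpler argument. One window per VM and a comparison of two arbitrary machines replace the chain, the two separate sums, and the splitting or duplication. The earlier arguments, in exchange, cover other algorithms and vector sizes.

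## 5 Conclusion

Once each VM is counted for $3\alpha$ times its prediction, the classical half-full argument applies to Algorithm 1. It proves the theorem of Barbalho et al. under their assumptions, with an additive bound and without independence.

## A Proof of Theorem 1

### A.1 The upper bound

Let $K$ be the number of non-empty classes. For all $j,j'$, we have $\hat\ell_j\le\beta\,\mathbb EL_j\le\beta\mu\,\mathbb EL_{j'}\le\alpha\beta\mu\,\hat\ell_{j'}$. The classes are dyadic intervals, so $K\le\log_2(\alpha\beta\mu)+2$.

Fix an outcome in which $L_j\le\alpha\hat\ell_j$ for all $j$, which happens with probability 1. Define the *window* of VM $j$ as
$$W_j=[a_j,\ a_j+3\alpha\hat\ell_j).$$
Let $w_t(M)$ be the total size of the VMs assigned to machine $M$, departed or not, whose windows contain $t$.

**Lemma 1.** *If two distinct machines $M,M'$ of the same class are active at time $t$, then $w_t(M)+w_t(M')>1$.*

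*Proof.* Say $M$ was opened first, and let $j$ be a VM running on $M'$ at time $t$. Then $t\in W_j$, so $j$ counts in $w_t(M')$.

When $j$ arrived, $M$ had been opened and had not yet closed, but First-Fit passed over it. So $j$ and the VMs then running on $M$ have total size more than $1$. Each such VM $k$ on $M$ satisfies $a_k\le a_j<a_k+L_k$. It also satisfies $\hat\ell_j\le2\hat\ell_k$, since $j$ and $k$ share a class. Therefore
$$a_k\ \le\ t\ <\ a_j+L_j\ <\ a_k+L_k+L_j\ \le\ a_k+3\alpha\hat\ell_k ,$$
and $k$ counts in $w_t(M)$. □

By Lemma 1, each class has at most one machine that is active at time $t$ and has $w_t(M)\le\frac12$. Every other active machine has $2w_t(M)>1$. Since each VM is assigned to one machine,
$$[\text{number of machines active at }t]\ \le\ K\cdot\mathbf 1[\text{some VM runs at }t]\ +\ 2\sum_j s_j\,\mathbf 1[t\in W_j].$$
Let span be the total time during which some VM runs. Integrating over $t$ gives
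$$\mathrm{cost}\ \le\ K\cdot\mathrm{span}+6\alpha\sum_j s_j\hat\ell_j. \tag{1}$$

It remains to compare (1) with OPT. Whenever a VM is running, any assignment uses at least one machine, and at least as many machines as the total running size. Hence $\mathrm{OPT}\ge\mathrm{span}$ and $\mathrm{OPT}\ge\sum_j s_jL_j$. Taking expectations in (1) and using $\hat\ell_j\le\beta\,\mathbb EL_j$, we obtain
$$\mathbb E\,\mathrm{cost}\ \le\ K\,\mathbb E\,\mathrm{span}+6\alpha\beta\,\mathbb E\sum_j s_jL_j\ \le\ (K+6\alpha\beta)\,\mathbb E\,\mathrm{OPT}.$$
This proves Theorem 1. □

### A.2 Tightness of Theorem 1

Two standard constructions show that Algorithm 1 can incur each term of the bound. They are not needed for Theorem 1.

**Theorem 2.** *For all $\alpha,\beta\ge1$ and $\mu\ge\alpha\beta$, there is an instance with deterministic lifetimes that satisfies Assumption 1, has lifetime ratio at most $\mu$, and on which Algorithm 1 costs at least $\max\{\alpha\beta/2,\ \log_2\mu\}\cdot\mathrm{OPT}$.*

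*Proof.* We give one instance for each term of the maximum.

For the first, take Example 1 with $D=\alpha\beta$ and $k=\lceil D\rceil$, and set every prediction to $\beta$. All lifetimes lie in $[1,\alpha\beta]$, so Assumption 1 holds and their ratio is at most $\mu$. There is only one class, so the algorithm pays $kD$, while $\mathrm{OPT}\le D+k-1\le2D$. The ratio of costs is at least $k/2\ge\alpha\beta/2$.

For the second, let $m=\lfloor\log_2\mu\rfloor$. For each $i=0,\dots,m$, tile $[0,2^m)$ with consecutive VMs of size $1/(m+1)$ and lifetime $2^i$, all predicted exactly. Assumption 1 holds, and the lifetime ratio is $2^m\le\mu$. The $m+1$ streams lie in different classes, so the algorithm pays $(m+1)2^m$. One machine can hold all of them, so $\mathrm{OPT}=2^m$. The ratio of costs is $m+1\ge\log_2\mu$. □

Together, Theorems 1 and 2 show that for $\mu\ge\alpha\beta$ the worst-case ratio of Algorithm 1 under Assumption 1 is $\Theta(\alpha\beta+\log\mu)$.
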